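# Kemeny Constant Computation in $\tilde O(m+\sqrt m/\epsilon)$ Time on Undirected Graphs with Polynomially Bounded Weights: A Minor Sampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny constant (KC) of a graph is the mean time a random walk needs to reach a target drawn from its stationary distribution. Li, Liao, Li and Wang recently estimated it to relative error $\epsilon$ by 2-forest sampling, in time that grows quadratically with $1/\epsilon$, the diameter and the average degree. A Laplacian solver combined with the Hutch++ trace estimator takes $\tilde O(m/\epsilon)$ time on a graph with $m$ edges.

We give a randomized algorithm that uses $\tilde O(m+\sqrt m/\epsilon)$ arithmetic operations on every connected undirected graph whose edge weights have polynomially bounded ratio. This is nearly linear for all $\epsilon\ge m^{-1/2}$, and the same bound holds for the Kirchhoff index. The algorithm shrinks the graph through a sequence of minors guided by random spanning trees and estimates the change at each step. Its main ingredients are a basis in which typical electrical potentials are nearly sparse, and a rule that chooses the edges to modify after the probing pattern is fixed. The results are theoretical and concern static graphs.

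## 1 Introduction

Start a random walk at any node of a connected graph, and draw a target from the stationary distribution. The expected time to reach the target does not depend on the start, and is called the Kemeny constant [2]. It is a standard summary of how well a network is connected. The usual exact computation inverts a matrix, so on large graphs one settles for relative error $\epsilon$.

Li, Liao, Li and Wang [1] obtain an unbiased estimate of KC from the 2-forests of a uniform spanning tree. On an unweighted graph with $n$ nodes, diameter $\Delta$ and average degree $\bar d$, their algorithm TTF takes time
$$O\big(\Delta^2\bar d^{\,2}\epsilon^{-2}(\phi+n\min(\log n,\Delta))\big),$$
where $\phi$ is the cost of sampling one tree. Solver-based methods avoid these graph parameters. The best published bounds we know of are $\tilde O(m/\epsilon)$ and $m^{1+o(1)}+n^{1+o(1)}\epsilon^{-3/2}$ (Section 2.2). In all of these bounds, a power of $1/\epsilon$ multiplies at least the number of nodes.

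We reduce this multiplier to $\sqrt m$. We use a random spanning tree only to decide which of a few edges to contract or delete. This gives a smaller graph whose inverse Laplacian is correct in expectation. We estimate the difference between the two graphs with $k$ random probes and repeat on the smaller graph. When $M$ edges remain, a step costs $\tilde O(kM)$ and has relative variance $\tilde O(1/(Mk^2))$. Taking $k\approx 1/(\epsilon\sqrt M)$ gives the running time.

Tree-guided minors are due to Schild [12] and Li and Schild [11]. Our contributions are the following.

**Faster Approximation Algorithm.** On connected undirected graphs with polynomially bounded weight ratio, we approximate KC and the Kirchhoff index in $\tilde O(m+\sqrt m/\epsilon)$ arithmetic operations (Theorem 1). For example, at $\epsilon=m^{-1/2}$ this is $\tilde O(m)$, whereas Hutch++ takes $\tilde O(m^{3/2})$.

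**Sparse Probing Basis.** We construct, in nearly linear time, a basis in which the potentials induced by edges have on average nearly the same $\ell_1$ and $\ell_2$ norms (Theorem 6). The proof extends the localization theorem for electrical flows [21] to spectrally dominated sets of node pairs.

**Collision-Aware Edge Selection.** We color this basis first, and then modify only edges whose potentials have little weight on pairs of equal color (Lemma 9). This improves the usual variance factor $1/k$ to $1/k^2$.

## 2 Preliminaries

### 2.1 Notations and Concepts

The input $G=(V,E,w)$ is connected and undirected, with $m\ge1$ edges and positive weights satisfying $w_{\max}/w_{\min}\le m^{O(1)}$. We count real arithmetic operations and elementary random draws at unit cost. Put $\ell=\lceil\log_2(m/\epsilon)\rceil+3$. The notation $\tilde O$ hides powers of $\ell$. "With high probability" (w.h.p.) means with probability $1-2^{-c\ell}$, for any desired constant $c$. Absolute values and $\le$ apply entrywise to matrices, and $\preceq$ is the semidefinite order.

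Let $R(u,v)$ denote effective resistance. For node masses $\mu\ge0$, not all zero, define
$$\kappa_\mu=\frac1{2\mu(V)}\sum_{u,v}\mu_u\mu_vR(u,v).$$
By the commute time identity [3], KC equals $\kappa_d$, where $d$ is the vector of weighted degrees. The Kirchhoff index is $n\kappa_{\mathbf 1}$.

A *network* $\mathcal N$ is a connected weighted multigraph with a root $r$ and node masses $\mu$. Vectors are indexed by the non-root nodes, so $\mathbf 1_r=0$.

| Notation | Description |
|---|---|
| $M$ | number of edges of the current network |
| $b_{xy}$, $a_e$ | $b_{xy}=\mathbf 1_x-\mathbf 1_y$, and $a_e=\sqrt{w_e}\,b_{xy}$ for $e=(x,y)$ |
| $L$, $\Gamma$ | grounded Laplacian $L=\sum_ea_ea_e^\top$ and Green matrix $\Gamma=L^{-1}$ |
| $\Pi$, $p_e$ | projection matrix $\Pi_{ef}=a_e^\top\Gamma a_f$ and leverage score $p_e=\Pi_{ee}$ |
| $\Phi$ | $\sum_v\mu_vR(v,r)=\mathrm{Tr}(\mathrm{diag}(\mu)\Gamma)$ |

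A *random spanning tree* $T$ has probability proportional to $\prod_{e\in T}w_e$. It contains $e$ with probability $p_e$. Given its intersection with an edge set $X$, the rest of $T$ is a random spanning tree of the minor that contracts $X\cap T$ and deletes $X\setminus T$ [25].

Contraction adds the masses of the merged nodes. We regard the Green matrix $\Gamma'$ of a minor $\mathcal N'$ as a matrix on the original nodes, by giving merged nodes equal rows and columns. These are zero for nodes merged into $r$. Thus $\Phi(\mathcal N')=\mathrm{Tr}(\mathrm{diag}(\mu)\Gamma')$.

The networks that our algorithm produces have at most $2m$ edges and weight ratio $2^{O(\ell^5)}$, as checked in Section 3.4. We assume these bounds throughout.

### 2.2 Existing Methods and Their Limitations

**Walk and Tree Based Methods.** Truncated walks [7], loop-erased walks [8] and spanning trees [1] give simple estimators. Their guarantees depend on parameters such as mixing time or diameter, which can be polynomial in $n$.

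**Trace Estimation Based Methods.** KC is the trace of the pseudoinverse of the normalized Laplacian. Hutchinson's estimator with a Laplacian solver takes $\tilde O(m/\epsilon^2)$ time [4]. Hutch++ [5], applied to KC in [6], needs $O(1/\epsilon)$ solves and gives $\tilde O(m/\epsilon)$. Every solve is on the full graph.

**Resistance Based Methods.** By Lemma 2 below, it suffices to approximate the resistances $R(v,r)$. This takes time $\tilde O(m+n/\epsilon^2)$ by [9], or $m^{1+o(1)}+n^{1+o(1)}\epsilon^{-3/2}$ by [10]. One could also importance-sample $O(\epsilon^{-2})$ nodes and apply [11] to them, which gives $m^{1+o(1)}+\tilde O(\epsilon^{-4})$.

Since $\sqrt m\le n$ for simple graphs and $\sqrt m/\epsilon\le m+\epsilon^{-2}$, our bound is at least as good as each bound above, up to logarithmic factors.

### 2.3 Tools

We use the following published results. The algorithms in T1–T3 succeed w.h.p.

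- **T1 (Solver [17]).** Given $x$ and $\delta$, one can find $z$ with $\|z-\Gamma x\|_L\le\delta\|x\|_\Gamma$ in time $\tilde O(M\log(1/\delta))$. Hence $|c^\top z-c^\top\Gamma x|\le\delta\|c\|_\Gamma\|x\|_\Gamma$ for all $c$.
- **T2 (Resistances [18]).** After $\tilde O(M)$ preprocessing, any $R(x,y)$ can be found within a factor $1\pm0.1$ in $\tilde O(1)$ time.
- **T3 (Schur complements [9]).** For a node set $S$, one can find in $\tilde O(M)$ time a graph on $S$ with Laplacian $\tilde L$ satisfying $\frac12\mathrm{Sc}\preceq\tilde L\preceq2\,\mathrm{Sc}$. Here the Schur complement $\mathrm{Sc}$ onto $S$ preserves resistances within $S$ and satisfies $\mathrm{Sc}\preceq L$.
- **T4 (Trees [19, Theorem 2]).** A random spanning tree can be sampled to total variation distance $2^{-c\ell}$ in $\tilde O(M)$ time.
- **T5 ($\ell_1$ test [20]).** The median absolute value of $O(\ell)$ inner products of $x$ with independent Cauchy vectors is $(1\pm0.1)\|x\|_1$ w.h.p. So, given these products to additive error $\tau/10$, a *test with threshold $\tau$* accepts if $\|x\|_1\le\tau/4$ and rejects if $\|x\|_1>\tau$.
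- **T6 (Localization [21, Theorem 1.5]).** For every weighted graph with at most $2m+1$ nodes, the spectral norm of $|\Pi|$ is at most $\Lambda=O(\ell^2)$. Merging parallel edges does not change this norm, so multigraphs are covered.
- **T7 (Matrix Chernoff [22]).** If independent positive semidefinite matrices of dimension $2^{O(\ell)}$ satisfy $X_i\preceq\rho I$ and $\sum_i\mathbb EX_i\preceq O(\rho)I$, then $\sum_iX_i\preceq O(\ell\rho)I$ w.h.p.

We first analyze an *idealized run*. In it, every step with a w.h.p. guarantee meets that guarantee, a failed output being replaced by a valid one. Trees are exact samples, and the quadratic forms summed in the output are exact. Every call uses fresh randomness. The proof of Theorem 1 returns to the actual run.

## 3 KC Estimation Algorithm

**Theorem 1 (Main Result).** *Let $G$ be a connected undirected graph with $m$ edges and positive weights of ratio $m^{O(1)}$. Let $\mu\ge0$ be nonzero, and let $0<\epsilon,p_f<1$. A randomized algorithm using $\tilde O\big((m+\sqrt m/\epsilon)\log(2/p_f)\big)$ arithmetic operations returns $\tilde\kappa$ such that $|\tilde\kappa-\kappa_\mu|\le\epsilon\kappa_\mu$ with probability at least $1-p_f$. In particular, this holds for KC and the Kirchhoff index.*

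Section 3.1 describes the passage to a minor. Sections 3.2 and 3.3 construct the basis and select the edges. Section 3.4 gives the algorithm and proves the theorem.

### 3.1 From Spanning Trees to Minors

**Lemma 2 (Rooted Formula of KC).** *For every root $r$, we have $\kappa_\mu=\Phi-\mu^\top\Gamma\mu/\mu(V)$. If $r$ is drawn with probability $\mu_r/\mu(V)$, then $\mathbb E\Phi=2\kappa_\mu$.*

*Proof.* For the first claim, substitute $R(u,v)=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}$ into the definition of $\kappa_\mu$. For the second, average $\sum_v\mu_vR(v,r)$ over $r$. ∎

The quadratic form takes one solve, so our task is to estimate $\Phi$.

**Splitting.** Following [11], we estimate each $p_e$ to additive error $0.1$ using T2, and replace $e$ by two halves.

- If the estimate is at most $1/2$, use two edges of weight $2w_e$ in series, with a massless midpoint. Each has leverage score $(1+p_e)/2$.
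- Otherwise, use two parallel edges of weight $w_e/2$. Each has leverage score $p_e/2$.

The resulting network $\mathcal N^+$ has the same Green matrix on the original nodes, hence the same $\Phi$. All its leverage scores lie in $[1/5,4/5]$. Designate one half of each edge, and let $E^\circ$ be the set of the $M$ designated halves.

**Revealing.** Given $F\subseteq E^\circ$, sample a random spanning tree $T$ of $\mathcal N^+$. Contract $F\cap T$, delete $F\setminus T$, undo the remaining splits, and discard loops. Call the result $\mathcal N'$. An edge of $\mathcal N$ whose designated half lies in $F$ changes as follows, and all other edges keep their weights.

| Split | Half in $T$ | Half not in $T$ |
|---|---|---|
| series | weight doubled | deleted |
| parallel | contracted | weight halved |

Thus each selected edge disappears with probability at least $1/5$.

**Example 1.** Let $\mathcal N$ be one unit edge joining $r$ to a node of mass $1$, so $\Phi=1$. The edge is split in parallel. Revealing one half gives $\Phi(\mathcal N')=0$ or $2$, each with probability $1/2$.

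In the next lemma, $\Gamma$, $\Pi$ and $a_e$ refer to $\mathcal N^+$.

**Lemma 3 (Effect of Revealing).** *Let $F_0\subseteq E^\circ$, and let $A$ be the $F_0\times F_0$ matrix with zero diagonal and off-diagonal entries $|\Pi_{ef}|$. Suppose its row sums are at most $\eta\le1/10$. For a matrix $U$, let $Y$ have rows $y_e=U^\top\Gamma a_e$ for $e\in F_0$, and let $\bar y_e$ be row $e$ of*
$$\bar Y=\sum_{t\ge0}(5A)^t|Y|.$$
*Reveal a fixed set $F\subseteq F_0$. Then $\mathbb E\Gamma'=\Gamma$, and $D=U^\top(\Gamma-\Gamma')U$ satisfies*
$$\mathbb ED_{ij}^2\le12\sum_{e\in F}\bar y_e(i)^2\,\bar y_e(j)^2\qquad\text{for all }i,j.$$

*Proof.* Suppose $X\subseteq F$ has been revealed, and let $\Gamma^X$ be the current Green matrix. Let $B_X$ have columns $a_f$, $f\in X$. Let $K$ be $\Pi_{XX}$ with $1$ subtracted from the diagonal entry of each deleted edge.

Write $K=K_0+K_1$, with $K_0$ the diagonal part. The diagonal entries have absolute value at least $1/5$, and $|K_1|=A_{XX}$. The Neumann series shows that $K$ is invertible and
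$$|K^{-1}|\le5\sum_{t\ge0}(5A_{XX})^t.$$
Apply the Woodbury identity, setting deleted weights to $0$ and letting contracted weights tend to infinity. This gives
$$\Gamma^X=\Gamma-\Gamma B_XK^{-1}B_X^\top\Gamma.\tag{1}$$

For $e\in F\setminus X$, put $y=U^\top\Gamma^Xa_e$ and $p=a_e^\top\Gamma^Xa_e$. By (1),
$$y^\top=y_e^\top-\Pi_{eX}K^{-1}Y_X,\qquad p=p_e-\Pi_{eX}K^{-1}\Pi_{Xe}.$$
Therefore $|y|\le\bar y_e$ and $|p-p_e|\le5\eta^2/(1-5\eta)\le0.1$. In particular $p\in[0.1,0.9]$.

Now reveal $e$. By (1) applied to one edge of the current minor, the Green matrix changes by $-\xi\,\Gamma^Xa_ea_e^\top\Gamma^X$. Here $\xi=1/p$ with probability $p$, and $\xi=-1/(1-p)$ otherwise. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/(p(1-p))\le12$.

Revealing $F$ edge by edge thus shows $\mathbb E\Gamma'=\Gamma$. It also writes $D_{ij}$ as a sum of martingale differences $\xi\,y(i)y(j)$, whose second moments add. ∎

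### 3.2 Sparse Probing Basis

We want $UU^\top=\mathrm{diag}(\mu)$, so that $\mathrm{Tr}\,D=\Phi(\mathcal N)-\Phi(\mathcal N')$. Any such $U$ satisfies $\sum_e\|U^\top\Gamma a_e\|_2^2=\Phi$. We construct one that nearly achieves this in the $\ell_1$ norm.

**Example 2.** Take a path with unit weights and masses, rooted at one end. Up to sign, $\Gamma a_e$ is the indicator of the $s$ nodes beyond $e$. For $U=I$, its $\ell_1$ norm is $s$ and its $\ell_2$ norm is $\sqrt s$. In the Haar basis it has only $O(\log n)$ nonzero coordinates.

For a general network we use a Haar basis on a hierarchy of cells, as in [23]. The work lies in choosing the hierarchy. We first extend T6 to node pairs that need not be edges.

**Lemma 4 (Localization for Dominated Pairs).** *Let $g_z$, $z\in Z$, be at most $2m$ vectors, each a multiple of some $b_{xy}$. Suppose $H=\sum_zg_zg_z^\top\preceq L$. Then the matrix $Q_{ez}=|a_e^\top\Gamma g_z|$ has spectral norm $O(\ell^3)$.*

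*Proof.* For $t>0$, the matrix $L+tH$ is the grounded Laplacian of a network. One block of its projection matrix has entries $\sqrt t\,a_e^\top(L+tH)^{-1}g_z$. By T6, the matrix
$$Q^{(t)}_{ez}=|a_e^\top(L+tH)^{-1}g_z|$$
has norm at most $\Lambda/\sqrt t$. We extrapolate to $t=0$.

Take the Chebyshev nodes $t_j=\sin^2\alpha_j$, where $\alpha_j=(2j-1)\pi/(4\ell)$ for $1\le j\le\ell$. Their Lagrange weights $\gamma_j$ for evaluation at $0$ satisfy $|\gamma_j|=\cot(\alpha_j)/\ell$. Since $\sin\alpha_j\ge(2j-1)/(2\ell)$,
$$\sum_j\frac{|\gamma_j|}{\sqrt{t_j}}\le\sum_j\frac{4\ell}{(2j-1)^2}\le5\ell.$$

Fix $\lambda\in(0,1]$, and let the polynomial $f$ of degree less than $\ell$ interpolate $1/(1+\lambda t)$ at these nodes. Then $1-(1+\lambda t)f(t)$ has degree at most $\ell$, vanishes at every $t_j$, and equals $1$ at $t=-1/\lambda$. Evaluating it at $0$ gives
$$1-\sum_j\frac{\gamma_j}{1+\lambda t_j}=\prod_j\frac{\lambda t_j}{1+\lambda t_j}\in[0,2^{-\ell}].$$
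By continuity this also holds at $\lambda=0$. Apply it to the eigenvalues of $\Gamma^{1/2}H\Gamma^{1/2}$ to get
$$0\preceq\Gamma-\sum_j\gamma_j(L+t_jH)^{-1}\preceq2^{-\ell}\Gamma.$$
As $\|a_e\|_\Gamma,\|g_z\|_\Gamma\le1$, it follows that $Q_{ez}\le\sum_j|\gamma_j|Q^{(t_j)}_{ez}+2^{-\ell}$. Hence $\|Q\|\le5\ell\Lambda+2m\cdot2^{-\ell}=O(\ell^3)$. ∎

**Lemma 5 (Dominated Matching).** *Let $S$ be a set of at least two non-root nodes with $R(v,r)\le\rho$ for all $v\in S$. In $\tilde O(M)$ time one can find, w.h.p., at least $|S|/3$ disjoint pairs $\{x,y\}\subseteq S$ such that $\sum b_{xy}b_{xy}^\top\preceq O(\ell\rho)L$.*

*Proof.* Apply T3 to $S$, obtaining weights $\tilde w$ and weighted degrees $\tilde d$. Resistance is a metric, so resistances within $S$ are at most $2\rho$ in the network and at most $4\rho$ in the new graph. Hence $\tilde d_v\ge1/(4\rho)$.

Each $v\in S$ independently picks a neighbor $v'$ with probability $\tilde w_{vv'}/\tilde d_v$. Then $b_{vv'}b_{vv'}^\top\preceq2\rho L$, and
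$$\mathbb E\sum_vb_{vv'}b_{vv'}^\top=\sum_{\{x,y\}}\tilde w_{xy}\Big(\frac1{\tilde d_x}+\frac1{\tilde d_y}\Big)b_{xy}b_{xy}^\top\preceq8\rho\tilde L\preceq16\rho L.$$
By T7, conjugating by $\Gamma^{1/2}$, we have $\sum_vb_{vv'}b_{vv'}^\top\preceq O(\ell\rho)L$ w.h.p.

The picked pairs cover $S$. Discard redundant pairs until the cover is minimal. It is then a disjoint union of stars, each with at least two nodes. Within each star, pair up the nodes, leaving out at most one. This gives at least $|S|/3$ pairs.

If the star has center $c$, then $b_{xy}b_{xy}^\top\preceq2b_{xc}b_{xc}^\top+2b_{yc}b_{yc}^\top$. Each star edge is charged at most once, so we lose only a factor of $2$. ∎

**Theorem 6 (Sparse Probing Basis).** *In $\tilde O(M)$ time one can find, w.h.p., a matrix $U$ with $\tilde O(M)$ nonzero entries and one column per non-root node of positive mass, such that*
$$UU^\top=\mathrm{diag}(\mu),\qquad\sum_e\|U^\top\Gamma a_e\|_1^2\le\Psi\Phi,\qquad\Psi=O(\ell^{16}).$$

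*Proof.* By T2, assign to each non-root node of positive mass a power of two $\rho_v\in[R(v,r),4R(v,r)]$. Group these nodes into classes by $\rho_v$. All resistances lie between $1/(Mw_{\max})$ and $M/w_{\min}$, so there are $O(\ell^5)$ classes. We build the columns separately for each class $S$, whose common value we call $\rho$.

*Construction.* Start with singleton cells, each its own representative. In a phase, apply Lemma 5 to the current representatives. For each returned pair $z=(x_z,x_z')$, merge the corresponding cells $C_z$ and $C_z'$, and keep $x_z$ as the representative. After $h=O(\ell)$ phases only the cell $S$ remains, with some representative $x_S$.

For a cell $C$, put $\nu_C=\sum_{v\in C}\mu_v\mathbf 1_v/\mu(C)$. The columns are
$$u_S=\sqrt{\mu(S)}\,\nu_S,\qquad u_z=\sqrt{\frac{\mu(C_z)\mu(C_z')}{\mu(C_z\cup C_z')}}\,\big(\nu_{C_z}-\nu_{C_z'}\big).$$
A node lies in the support of at most $h+1$ columns. Direct expansion shows that merge $z$ decreases $\sum_C\mu(C)\nu_C\nu_C^\top$, summed over the current cells, by exactly $u_zu_z^\top$. Telescoping over all merges and classes gives $UU^\top=\mathrm{diag}(\mu)$.

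*Expansion in the pairs.* Put $b_z=\mathbf 1_{x_z'}-\mathbf 1_{x_z}$. By induction on merges, a cell $C$ with representative $x$ satisfies
$$\nu_C=\mathbf 1_x+\sum_{z\text{ used to build }C}\frac{\mu(C_z')}{\mu(C)}\,b_z.$$
The square root in $u_z$ is at most $\min\{\mu(C_z),\mu(C_z')\}^{1/2}$. It follows that each $u_z$, and also $u_S-\sqrt{\mu(S)}\,\mathbf 1_{x_S}$, is a combination of the vectors $b_{z'}$ with coefficients of absolute value at most $\sqrt{\mu(C'_{z'})}$. Each $b_{z'}$ appears in at most $h+1$ of these combinations. Therefore
$$\sum_{u\text{ a column of class }S}|u^\top\Gamma a_e|\le\sqrt{\mu(S)}\,|\mathbf 1_{x_S}^\top\Gamma a_e|+(h+1)\sum_z\sqrt{\mu(C_z')}\,|b_z^\top\Gamma a_e|.\tag{2}$$

*The norm bound.* Take the Euclidean norm of (2) over $e$. The first term contributes at most $\sqrt{\rho\mu(S)}$, since $\sum_e(\mathbf 1_x^\top\Gamma a_e)^2=\Gamma_{xx}\le\rho$.

For the merges of one phase, Lemma 4 applies with $g_z=b_z/\sqrt{O(\ell\rho)}$. The cells $C_z'$ of that phase are disjoint, so the vector $(\sqrt{\mu(C_z')})_z$ has norm at most $\sqrt{\mu(S)}$. The phase therefore contributes at most $(h+1)\cdot O(\ell^{3.5})\sqrt{\rho\mu(S)}$.

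Over all $h$ phases, the class contributes $O(\ell^{5.5})\sqrt{\rho\mu(S)}$. Finally, $\sum_S\rho\mu(S)\le4\Phi$, and Cauchy–Schwarz over the $O(\ell^5)$ classes proves the bound. ∎

### 3.3 Collision-Aware Edge Selection

Throughout this section, $\mathcal N$ has $M\le m$ edges and $\Phi>0$, and we work in $\mathcal N^+$. Let $U$ be its basis from Theorem 6, with $q\le M$ columns, and put $y_e=U^\top\Gamma a_e$. Compute $\tilde\Phi\in[\Phi,2\Phi]$ by T2, and set
$$\beta^2=\frac{32\Psi\tilde\Phi}{M},\qquad\sigma=50\ell,\qquad\eta=\frac1{10\sigma},\qquad\theta=\frac{\eta}{16\ell\Lambda}.$$

**Measurements.** For a given vector $z$, one solve yields $y_e^\top z=a_e^\top\Gamma Uz$ for all $e$ at once. The same is true of $(\Pi z)_e=a_e^\top\Gamma\sum_fz_fa_f$. By T1, the errors are at most $\delta\sqrt\Phi\,\|z\|_2$ and $\delta\|z\|_2$, respectively. Our vectors $z$ have norm $2^{O(\ell)}$, w.h.p. in the Cauchy case. So $\delta=2^{-O(\ell)}$ meets every accuracy requirement below, and each measurement costs $\tilde O(M)$.

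The first selection step adapts the uncorrelated edge sets of [11, 14].

**Lemma 7 (Weakly Interacting Edges).** *In $\tilde O(M)$ time one can find a random $F_0\subseteq E^\circ$ with $\mathbb E|F_0|\ge\theta M/4$ such that every $e\in F_0$ satisfies*
$$\|y_e\|_1\le\beta,\qquad\sum_{f\in F_0\setminus\{e\}}|\Pi_{ef}|\le\eta.$$

*Proof.* By Theorem 6, at least $M/2$ edges of $E^\circ$ have $\|y_e\|_1\le\beta/4$. Test every $y_e$ with threshold $\beta$ using T5. Put each accepted edge into $F_1$ independently with probability $\theta$.

Give the edges of $E^\circ$ distinct $\ell$-bit labels. For $e\in F_1$ and each bit position, consider the vector of entries $\Pi_{ef}$ over those $f\in F_1$ whose label differs from that of $e$ at this position. Test it with threshold $\eta/\ell$. All these tests can be run with $2\ell$ sets of measurements, one for each position and bit value. Let $F_0$ consist of the edges that pass all their tests.

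Put $o_e=\sum_{f\in F_1\setminus\{e\}}|\Pi_{ef}|$. A retained edge has $o_e\le\eta$, and a discarded edge has $o_e>\eta/(4\ell)$. By T6, $\mathbb E\sum_{e\in F_1}o_e\le\theta^2\Lambda M$. The expected number of discarded edges is thus at most $4\ell\theta^2\Lambda M/\eta=\theta M/4$, while $\mathbb E|F_1|\ge\theta M/2$. ∎

Next we must control the vectors $\bar y_e$ of Lemma 3. They involve absolute values of matrices that we cannot afford to form, so we sample from them. The following routine combines subsampling with bit tests, both standard in streaming algorithms [24].

**Lemma 8 (Dominating Sampler).** *Let $s\le m$. There is a random family of $O(\ell)$ vectors in $\{0,1\}^s$ and a randomized $O(\ell)$-time decoder with the following property. Let $x\in\mathbb R^s$ and $\tau>0$ satisfy $\sum_{i\ne i_0}|x_i|\le\tau$, where $i_0$ is an optional exceptional index. Given the inner products of $x$ with the family to additive error $\tau/(8s)$, the decoder outputs each $i\ne i_0$ with probability at least $|x_i|/(\sigma\tau)$.*

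*Proof.* With probability $1/2$, output a uniform index. This suffices for every $i$ with $|x_i|<\tau/s$.

Otherwise, draw $j$ uniformly from $\{1,\dots,\ell\}$, and put each index into a set $I$ independently with probability $2^{-j}$. For each bit position, measure the sum of $x$ over the indices of $I$ with bit $0$, and over those with bit $1$. Select the bit whose sum is larger in absolute value. Output the resulting index, or an arbitrary index if it is out of range.

Let $i\ne i_0$ have $|x_i|\ge\tau/s$. Some available $j$ satisfies $|x_i|/(16\tau)<2^{-j}\le|x_i|/(8\tau)$. Given this $j$, consider three independent events:

- $i\in I$, which has probability $2^{-j}$;
- $i_0\notin I$, which has probability at least $7/8$;
- $\sum_{i'\in I\setminus\{i,i_0\}}|x_{i'}|\le|x_i|/2$, which has probability at least $3/4$ by Markov's inequality.

When all three hold, the side containing $i$ wins each comparison by at least $\tau/(2s)$, so the errors cannot change the output. The total probability is at least $\frac1{2\ell}\cdot\frac{|x_i|}{16\tau}\cdot\frac{21}{32}\ge\frac{|x_i|}{\sigma\tau}$. ∎

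Given a coloring $\chi:[q]\to[k]$, write $i\sim j$ if $i\ne j$ and $\chi(i)=\chi(j)$. We call such an ordered pair a *collision*.

**Lemma 9 (Collision Filter).** *Let $F_0$ be as in Lemma 7, and define $\bar y_e$ as in Lemma 3. For any integer $k\ge1$, in expected time $\tilde O(kM)$ one can find a random coloring $\chi$ and a set $F\subseteq F_0$ such that each $e\in F_0$ lies in $F$ with probability at least $3/4$, and*
$$\sum_{i\sim j}\bar y_e(i)\,\bar y_e(j)\le\frac{64\sigma^2\beta^2}{k}\qquad\text{for all }e\in F.\tag{3}$$

*Proof.* Apply Lemma 8 to the row $(\Pi_{ef})_{f\in F_0}$, with $i_0=e$ and $\tau=\eta$. This defines a random step from $e$ to an edge of $F_0$, whose transition matrix satisfies $P\ge A/(\sigma\eta)=10A$. Apply it also to $y_e$, with $\tau=\beta$. This defines a random step from $e$ to a coordinate, whose transition matrix satisfies $P'\ge|Y|/(\sigma\beta)$.

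A *trial* draws $t\ge0$ with probability $2^{-t-1}$, takes $t$ steps of the first kind, and then takes one step of the second kind. Every step uses fresh measurements. Starting from $e$, the output distribution is
$$\zeta_e=\sum_{t\ge0}2^{-t-1}(P^tP')_e\ \ge\ \frac1{2\sigma\beta}\sum_{t\ge0}\big((5A)^t|Y|\big)_e=\frac{\bar y_e}{2\sigma\beta}.\tag{4}$$
The measurements of one step serve all rows at once, so one trial for all $e\in F_0$ takes expected time $\tilde O(M)$. For a fixed $e$, different trials are independent. We do not need independence across edges.

Choose $\chi$ uniformly at random, and put $\mathrm{col}_e=\sum_{i\sim j}\zeta_e(i)\zeta_e(j)$. Since $\zeta_e$ does not depend on $\chi$, we have $\mathbb E\,\mathrm{col}_e\le1/k$. Hence $\mathrm{col}_e\le4/k$ with probability at least $3/4$.

Run $O(k\ell)$ independent pairs of trials. Put $e$ into $F$ if at most a fraction $8/k$ of its pairs are collisions. By Chernoff bounds, w.h.p. $F$ contains every edge with $\mathrm{col}_e\le4/k$ and none with $\mathrm{col}_e>16/k$. Together with (4), this gives (3). ∎

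### 3.4 The Tree-To-Minor Algorithm

**High-Level Idea.** Each round splits the edges, builds the basis, selects $F$, and reveals a tree on $F$. It then estimates the change in $\Phi$ with one signed probe per color. The changes telescope to the initial value of $\Phi$ once no edges remain.

**Algorithm 1: Reduce$(\mathcal N,k)$**

1. If no non-root node has positive mass, return the one-node network and $Z=0$.
2. Split $\mathcal N$ into $\mathcal N^+$, and compute $U=[u_1,\dots,u_q]$ by Theorem 6.
3. Compute $F_0$ by Lemma 7, and then $(\chi,F)$ by Lemma 9.
4. Sample a random spanning tree of $\mathcal N^+$ and reveal it on $F$, obtaining $\mathcal N'$.
5. Draw independent uniform signs $\omega_i$, and put $x_c=\sum_{i:\chi(i)=c}\omega_iu_i$ for $c\in[k]$.
6. Return $\mathcal N'$ and $Z=\sum_c\big(x_c^\top\Gamma x_c-x_c^\top\Gamma'x_c\big)$.

**Theorem 10 (Correctness and Time Complexity of Reduce).** *On a network with $1\le M\le m$ edges, the idealized Algorithm 1 takes expected time $\tilde O(kM)$. Let $\mathcal N'$ have $M'$ edges, and put $\Phi'=\Phi(\mathcal N')$ and $\mathrm{err}=Z-(\Phi-\Phi')$. Then, for some $\Xi=\mathrm{poly}(\ell)$,*
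$$\mathbb E\Phi'=\Phi,\qquad\mathbb EM'\le\Big(1-\frac\theta{30}\Big)M,\qquad\mathbb E\,\mathrm{err}=0,\qquad\mathbb E\,\mathrm{err}^2\le\frac{\Xi\,\Phi^2}{Mk^2}.$$

*Proof.* The case in Line 1 is immediate. Otherwise, Lines 2–4 take expected time $\tilde O(kM)$ by the preceding results and T4. Lines 5–6 take $k$ solves in each of the two networks.

Lemma 3 gives $\mathbb E\Phi'=\Phi$. Lemmas 7 and 9 give $\mathbb E|F|\ge3\theta M/16$. Each selected edge disappears with probability at least $1/5$, so $\mathbb E[M-M']\ge3\theta M/80\ge\theta M/30$.

Let $D=U^\top(\Gamma-\Gamma')U$. Then $\mathrm{Tr}\,D=\Phi-\Phi'$, so
$$\mathrm{err}=\sum_{i\sim j}\omega_i\omega_jD_{ij}.$$
Over the signs, this has mean zero and second moment $2\sum_{i\sim j}D_{ij}^2$. The tree is drawn after $U$, $F_0$, $\chi$ and $F$. Conditioning on these and applying Lemma 3 and (3), we obtain
$$\mathbb E\,\mathrm{err}^2\le24\sum_{e\in F}\sum_{i\sim j}\bar y_e(i)^2\bar y_e(j)^2\le24\sum_{e\in F}\Big(\sum_{i\sim j}\bar y_e(i)\bar y_e(j)\Big)^2\le24M\Big(\frac{64\sigma^2\beta^2}k\Big)^2.$$
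Since $\beta^2\le64\Psi\Phi/M$, we may take $\Xi=24\cdot64^4\sigma^4\Psi^2$. ∎

**Algorithm 2: TTM$(G,\mu,\epsilon)$**

1. Draw $r$ with probability $\mu_r/\mu(V)$. Let $\mathcal N_0$ be $G$ with root $r$ and masses $\mu$, and let $\Gamma_0$ be its Green matrix.
2. Put $J=\lceil(30/\theta)\ln(100m)\rceil$.
3. For $j=0,\dots,J-1$, as long as $\mathcal N_j$ has $M_j\ge1$ edges, compute
$$k_j=\big\lceil10^5\epsilon^{-1}\sqrt{J\Xi/M_j}\,\big\rceil,\qquad(\mathcal N_{j+1},Z_j)=\mathrm{Reduce}(\mathcal N_j,k_j).$$
4. Return $\tilde\kappa=\sum_jZ_j-\mu^\top\Gamma_0\mu/\mu(V)$.

We can now check the assumption of Section 2.1. The parameter $\theta$ depends only on $\ell$ and $\Lambda$, and $1/\theta=O(\ell^4)$. Hence $J=O(\ell^5)$. A round never adds edges, and it changes each surviving weight by a factor of at most $2$. So all networks, including the split ones, have at most $2m$ edges and weight ratio $2^{O(\ell^5)}$.

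*Proof of Theorem 1.* We begin with the idealized run. If the loop ends early, we regard the remaining rounds as trivial.

*Time complexity.* Round $j$ takes expected time $\tilde O(k_jM_j)=\tilde O(M_j+\sqrt{M_j}/\epsilon)$. There are $\tilde O(1)$ rounds and $M_j\le m$. The expected total is therefore $\tilde O(m+\sqrt m/\epsilon)$.

*Error bound.* Write $\Phi_j=\Phi(\mathcal N_j)$. By Lemma 2 and Markov's inequality, $\Phi_0\le100\kappa_\mu$ with probability at least $0.98$. Fix such a root.

By Theorem 10, $(\Phi_j)$ is a nonnegative martingale. The maximal inequality gives $\max_j\Phi_j\le50\Phi_0$ with probability at least $0.98$. Also $\mathbb EM_J\le m(1-\theta/30)^J\le0.01$, so $\Phi_J=0$ with probability at least $0.99$.

Let $\mathrm{err}_j$ be the error of round $j$, and put
$$W=\sum_j\mathrm{err}_j\cdot\mathbf 1[\Phi_j\le50\Phi_0].$$
Each indicator is determined before its round begins, so the summands are martingale differences. By Theorem 10 and the choice of $k_j$,
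$$\mathbb EW^2\le J\cdot\frac{\Xi\,(50\Phi_0)^2\,\epsilon^2}{10^{10}J\Xi}\le\Big(\frac{\epsilon\kappa_\mu}{20}\Big)^2.$$
Thus $|W|\le\epsilon\kappa_\mu/2$ with probability at least $0.99$.

All four events hold together with probability at least $0.94$. In that case $\sum_jZ_j=\Phi_0-\Phi_J+W=\Phi_0+W$, and Lemma 2 gives $|\tilde\kappa-\kappa_\mu|\le\epsilon\kappa_\mu/2$.

*The actual run.* The idealized run makes $2^{O(\ell)}$ subroutine calls in expectation. Each actual call can be coupled with its idealized version so that they differ with probability at most $2^{-c\ell}$. For large $c$, the two runs therefore agree with probability at least $0.99$, apart from solver error in the quadratic forms of the output.

This error does not affect the networks. By Cauchy–Schwarz, $\sum_cx_c^\top\Gamma x_c\le q\sum_iu_i^\top\Gamma u_i\le m\Phi_j$ in round $j$, and likewise $\sum_cx_c^\top\Gamma'x_c\le m\Phi_{j+1}$. By Lemma 2, $\mu^\top\Gamma_0\mu/\mu(V)\le\Phi_0$. On the events above, T1 bounds the total solver error by $O(\delta mJ\kappa_\mu)$. This is at most $\epsilon\kappa_\mu/2$ for a suitable $\delta=2^{-O(\ell)}$.

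Finally, abort and output $0$ if the run exceeds $100$ times the bound on its expected time. The resulting algorithm succeeds with probability at least $0.92$. The median of $O(\log(2/p_f))$ independent runs has the stated guarantee. ∎

**Comparison to TTF [1].** TTF turns each whole tree into an estimate and averages many such estimates. Its bound is at least of order $m/\epsilon^2$ and grows with the diameter. TTM uses $\tilde O(1)$ trees per run, and its bound involves neither diameter nor degrees. On the other hand, its logarithmic factors are large, and we make no claim about practical speed. We also do not treat the dynamic updates studied in [1].

**Comparison to Li and Schild [11].** Edge splitting, the martingale obtained by revealing a tree, and the use of localization to reveal many edges together all come from [11, 12]. Li and Schild stop while the minor still approximates the input. We continue until the graph is gone and estimate the error of every step. Random coloring alone would give relative variance $\tilde O(1/(Mk))$ in Theorem 10, and total time $\tilde O(m+\epsilon^{-2})$. Theorem 6 and Lemma 9 supply the second factor of $k$.

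## 4 Related Work

**Trace Estimation.** Signed probes supported on color classes are known as stochastic probing; see [16] for an analysis. There the coloring is chosen to suit the matrix, whereas we choose the matrix $D$ to suit a random coloring. Telescoping a trace over a hierarchy is an instance of multilevel Monte Carlo. Henke, Frommer, Kahl and Schroder [15] apply it to the Kirchhoff index with multigrid hierarchies and report gains that depend on the graph.

**Graph Reduction.** Bravo-Hermsdorff and Gunderson [13] contract, delete and reweight edges so as to preserve the Laplacian pseudoinverse in expectation. Liu, Peng and Yang [14] remove uncorrelated edge sets and sum the estimated changes in order to count spanning trees. Li and Yang [26] improve their running time by other methods. These last two works concern the determinant rather than the trace of the inverse.

## 5 Conclusion

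On connected undirected graphs with polynomially bounded weight ratio, KC and the Kirchhoff index can be approximated to relative error $\epsilon$ in $\tilde O(m+\sqrt m/\epsilon)$ arithmetic operations. The cost is nearly linear in the input size for all $\epsilon\ge m^{-1/2}$. We do not know whether the term $\sqrt m/\epsilon$ is necessary, or whether the method extends to directed or dynamic graphs.

## References

[1] C. Li, M. Liao, R.-H. Li, G. Wang. Scalable and provable Kemeny constant computation on static and dynamic graphs: A 2-forest sampling approach. arXiv:2511.16356, 2025.

[2] J. G. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[3] L. Lovász. Random walks on graphs: A survey. *Combinatorics, Paul Erdős is Eighty*, 1993.

[4] W. Xu, Y. Sheng, Z. Zhang, H. Kan, Z. Zhang. Power-law graphs have minimal scaling of Kemeny constant for random walks. WWW 2020.

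[5] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA 2021.

[6] D. A. Bini, F. Durastante, S. Kim, B. Meini. On Kemeny's constant and stochastic complement. arXiv:2312.13201, 2023.

[7] S. Li, X. Huang, C.-H. Lee. An efficient and scalable algorithm for estimating Kemeny's constant of a Markov chain on large graphs. KDD 2021.

[8] H. Xia, Z. Zhang. Efficient approximation of Kemeny's constant for large graphs. SIGMOD 2024.

[9] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. STOC 2017.

[10] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.

[11] H. Li, A. Schild. Spectral subspace sparsification. FOCS 2018.

[12] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. STOC 2018.

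[13] G. Bravo-Hermsdorff, L. M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. NeurIPS 2019.

[14] Y. P. Liu, R. Peng, J. Yang. Approximate spanning tree counting from uncorrelated edge sets. arXiv:2505.14666, 2025.

[15] L. S. Henke, A. Frommer, K. Kahl, J. B. Schroder. Stochastic multilevel trace estimation for the Kirchhoff index. arXiv:2612.07698, 2026.

[16] A. Frommer, M. Rinelli, M. Schweitzer. Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. arXiv:2308.07722, 2023.

[17] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[18] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[19] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. STOC 2021.

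[20] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[21] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[23] M. Gavish, B. Nadler, R. R. Coifman. Multiscale wavelets on trees, graphs and high dimensional data: Theory and applications to semi supervised learning. ICML 2010.

[24] G. Cormode, S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.

[25] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[26] R.-H. Li, Y. Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.
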